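# Sparse but sharp: sketched regression beyond subspace embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketched least squares is usually analyzed through subspace embeddings, which bound the error of the solution in 2-norm. With $d$ unknowns, a single coefficient or prediction can be $\sqrt d$ times more accurate than this suggests. Price, Song and Woodruff proved such an $\ell_\infty$ guarantee for a dense sketch, raised the same question for sparse sketches, and showed that very sparse ones fail. We determine when the standard sparse sketch, a stack of $s$ CountSketches with $m$ rows in all, succeeds. It does so with $m=O(\varepsilon^{-2}d\log(d/\delta))$ and $s=O(\varepsilon^{-1}\sqrt d\log(d/\delta))$, where earlier bounds for sparse sketches needed order $d^2$ rows. For polynomially small $\delta$, this row count is optimal among all oblivious sketches. The sparsity is optimal for the stack, and within a logarithm for every sparse embedding. We also show that the mean squared error in any direction and the bias of the whole solution are $O(1/m+d/(ms^2))$. The first bound is tight, and the second is tight for $s\le c\sqrt d$.

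## 1 Introduction

A tall least squares problem is often compressed before it is solved. Let $A$ be an $n\times d$ matrix of rank $d$, let $x^*$ minimize $\|Ax-b\|$, and let $r=b-Ax^*$. We draw an $m\times n$ *sketch* $S$ without looking at the data and compute the minimizer $\hat x$ of $\|SAx-Sb\|$. If $S$ has $s$ nonzero entries per column, each entry of the data is processed once, in time $O(s)$. How accurate is a given coefficient of $\hat x$, or a given prediction $\langle a,\hat x\rangle$?

There are two classical tools. The first concerns vectors chosen in advance.

**Theorem 1** (Kane and Nelson [7]). *There is a sketch with $m=O(\gamma^{-2}\log(1/\delta))$ and $s=O(\gamma^{-1}\log(1/\delta))$ that preserves the inner product of any two fixed unit vectors to within $\gamma$, with probability $1-\delta$.*

The second concerns the whole column space. Let $U$ be an orthonormal basis for it, and let $Q=U^\top S^\top SU$.

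**Theorem 2** (The 2-norm bound; see [14]). *If $Q\succeq I/2$, then $\|A(\hat x-x^*)\|\le2\|U^\top S^\top Sr\|$.*

The right side is typically of order $\sqrt{d/m}\,\|r\|$, and the theorem allows all of this error to fall on one coefficient. Price, Song and Woodruff [13] asked for more. We say that a sketch has the *$(\varepsilon,\delta)$-guarantee* if for all $A,b,a$, with probability at least $1-\delta$, the matrix $SA$ has rank $d$ and
$$|\langle a,\hat x-x^*\rangle|\le\frac{\varepsilon}{\sqrt d}\,\|a\|\,\|A^\dagger\|\,\|r\|.\tag{1}$$
A union bound then controls $\|\hat x-x^*\|_\infty$. Deducing (1) from Theorem 2 takes order $d^2/\varepsilon^2$ rows. We remove a factor of nearly $d$, by proving the following.

**"Theorem" 1.** *In any fixed direction, sparse sketched regression obeys the same tail bound as the single inner product in Theorem 1.*

**"Theorem" 2.** *The mean squared error in any direction, and the bias of the solution, are at most of order $1/m+d/(ms^2)$.*

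The obstacle is dependence. The error in a direction has the form $v^\top Q^{-1}U^\top S^\top Sr$, and Theorem 1 does not apply because $Q^{-1}v$ depends on $S$. A Neumann series replaces this vector by powers of $Q-I$ acting on the fixed vector $v$, but the known termwise bounds lose a logarithm with each power. We work instead with the resolvent $(Q-z)^{-1}$ at non-real $z$, where it is bounded for every outcome of $S$. Removing one block of rows controls its fluctuation (Section 3). Removing one column controls its mean, and a weighted Cauchy integral brings both estimates back to $z=0$ at the cost of a constant (Section 4).

**Related work.** The closest work is [13], which obtains (1) for the subsampled randomized Hadamard transform with $d^{1+o(1)}/\varepsilon^2$ rows, when $\log n=d^{o(1)}$ and $\delta=1/\mathrm{poly}(d)$. Its Neumann series argument relies on unit, nearly orthogonal columns, so it might extend to other sketches with the same loss. That paper raises the question for sparse embeddings. It shows failure in a range that includes $m=d^{3/2}$, $s=d^{1/4}$, and success with a large polynomial number of rows. Song, Ye, Yin and Zhang [15] state a bound of $O(\varepsilon^{-2}d\log^3(n/\delta))$ rows for dense sketches. Our bound is smaller than both, is free of $n$, and holds for a sparse sketch.

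Sparse subspace embeddings are now well understood [8, 3, 6]. Those results bound $\|Q-I\|$, so even the optimal ones give (1) only with order $d^2/\varepsilon^2$ rows.

Bias limits what can be gained by averaging independent sketches. Dereziński, Liao, Dobriban and Mahoney [4] bound the bias of the rescaled inverse of $Q$ by $O(\sqrt d/m)$. Their bound holds for dense sub-Gaussian sketches and for sparse sketches built from the leverage scores of $A$. Later work treats the least squares bias of the latter [5], and row sampling [11]. Our bound needs no knowledge of $A$, and it is smaller than $\sqrt d/m$ once $s\gg d^{1/4}$.

Removing part of a matrix from its resolvent is a standard method [1], and bounds in fixed directions are known as isotropic laws [2]. Those laws assume independent entries. Here the entries of a column are dependent, and our proof uses the fact that every column has norm exactly one.

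**Conventions and notations.** The letters $C,c$ denote positive absolute constants that may change between uses. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|Z\|_{L^p}=(\mathbb E|Z|^p)^{1/p}$, and $\mathbb E[Z;\mathcal E]=\mathbb E[Z\mathbf 1_{\mathcal E}]$. Transposes are never conjugated. The $k$th column of $S$ is $S_k$.

## 2 Application: sketched least squares

We first state the consequences of our results for regression. The sketch is the block construction of [7].

**Definition 1.** An $\ell\times n$ *CountSketch* has columns $\xi_ke_{h_k}$, where the signs $\xi_k\in\{\pm1\}$ and rows $h_k\in[\ell]$ are all independent and uniform. For $m=s\ell$, the *$(m,s)$-stack* $S$ consists of $s$ independent CountSketches $T_1,\dots,T_s$, placed one above another and scaled by $s^{-1/2}$. We write
$$\sigma^2=\frac1m+\frac{d}{ms^2}.$$

**Setting 1.** Let $S$ be an $(m,s)$-stack with $m\ge2(d+1)$, and suppose $r\ne0$. Let $\mathcal E$ be the event that $\|Sr\|^2\le2\|r\|^2$ and that $\|Sx\|^2\ge\|x\|^2/2$ for all $x$ in the span of $b$ and the columns of $A$. For $a\neq0$, define
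$$\mathrm{err}(a)=\frac{\langle a,\hat x-x^*\rangle}{\|(A^\dagger)^\top a\|\,\|r\|}.$$

**Theorem 3.** *In Setting 1, $\mathbb P(\mathcal E^c)\le(d+2)e^{-c\min(m/d,\,s)}$. For all $a\neq0$ and $0<\delta\le1/2$:*

1. *With probability at least $1-\delta-\mathbb P(\mathcal E^c)$, the event $\mathcal E$ holds and*
$$|\mathrm{err}(a)|\le C\left(\sqrt{\frac{\log(1/\delta)}m}+\frac{\log(1/\delta)}s\right).$$
2. $\mathbb E[\mathrm{err}(a)^2;\mathcal E]\le C\sigma^2$.
3. $|\mathbb E[\mathrm{err}(a);\mathcal E]|\le C(\sigma^2+\mathbb P(\mathcal E^c))$.

Since $\mathcal E$ does not depend on $a$, part 3 also bounds $\|A\,\mathbb E[\hat x-x^*;\mathcal E]\|/\|r\|$. The proof is given as Example 1 in Section 4.

| | Classical | Ours |
|---|---|---|
| Mean squared error | $d/m$ | $1/m+d/(ms^2)$ |
| Bias | $d/m$ | $1/m+d/(ms^2)$ |
| Rows sufficient for (1) | $\varepsilon^{-2}d^2$, up to logarithms | $\varepsilon^{-2}d\log(d/\delta)$ |

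*Table 1: Bounds for sparse sketches, omitting constants and $\mathbb P(\mathcal E^c)$. The classical bias bound uses one step of the Neumann series.*

**Corollary 1.** *Let $\varepsilon,\delta\in(0,1/2]$. Suppose*
$$m\ge C\varepsilon^{-2}d\log(d/\delta)\qquad\text{and}\qquad s\ge C\varepsilon^{-1}\sqrt d\log(d/\delta).$$
*Then for every $n$ the $(m,s)$-stack has the $(\varepsilon,\delta)$-guarantee. Moreover, $\|\hat x-x^*\|_\infty\le\varepsilon d^{-1/2}\|A^\dagger\|\|r\|$ with probability at least $1-\delta$.*

*Proof.* Here $\mathbb P(\mathcal E^c)\le\delta/2$. Apply part 1 with $\delta/(2d)$ in place of $\delta$, either to $a$ or to each of $e_1,\dots,e_d$. If $r=0$, it is enough that $SA$ have rank $d$, which Lemma 5 provides. ∎

The next theorem shows that these parameters are optimal when $\delta$ is a sufficiently high power of $\varepsilon/d$.

**Theorem 4.** *Let $\varepsilon\le1/2$ and $\delta\le\varepsilon^2/(100dm^2)$. Let $S$ be any random $m\times n$ matrix with the $(\varepsilon,\delta)$-guarantee, where $n$ is sufficiently large in terms of $m,d,\varepsilon,\delta$.*

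1. *We have $m\ge c\varepsilon^{-2}d\log(1/\delta)$.*
2. *Suppose $S$ has at most $s$ nonzero entries per column. Suppose also that, with probability at least $1/2$, we have $\frac12\|x\|^2\le\|Sx\|^2\le\frac32\|x\|^2$ on the span of $e_1,\dots,e_{2d}$. Then $s\ge\sqrt d/(8\varepsilon)$.*
3. *If the $(m,s)$-stack has the guarantee for every $n$, and $m\le L\varepsilon^{-2}d\log(1/\delta)$, then $s\ge c_L\,\varepsilon^{-1}\sqrt d\log(1/\delta)$. Here $c_L>0$ depends only on $L$.*

The other two parts of Theorem 3 are tight on a single instance.

**Theorem 5.** *Let $S$ be an $(m,s)$-stack with $m\ge2$, $m\ge Cd\log m$, $s\ge C\log m$ and $n\ge m+d$. There are $A,b,a$ with $\mathbb E[\mathrm{err}(a)^2;\mathcal E]\ge c\sigma^2$. If also $s\le c\sqrt d$, they satisfy $|\mathbb E[\mathrm{err}(a);\mathcal E]|\ge c\sigma^2$.*

Both theorems are proved in Appendix A.

**Remark 1.** Two questions remain. Theorem 4 allows a different sparse embedding to save a factor of $\log(1/\delta)$ in $s$. Also, our upper bounds use independent blocks, so they do not cover the variant in [13] whose columns are supported on uniformly random $s$-subsets. Parts 1 and 2 of Theorem 4 do cover it.

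## 3 Fluctuation of the resolvent

From here on $S$ is an $(m,s)$-stack and $U$ is any $n\times d$ matrix with orthonormal columns, where $d\le m$. Let $X=SU$ and $Q=X^\top X$, and fix real unit vectors $v,v'$. For non-real $z$ with $|z|\le1$, put
$$G=(Q-z)^{-1},\qquad F=v^\top Gv',\qquad\eta=|\operatorname{Im}z|.$$
We write $f\lesssim g$ when $f\le C\eta^{-C}g$. The power of $\eta$ will not matter.

To see what to expect, freeze all blocks but one. The remaining block $T$ changes $F$ by a term of the form $s^{-1}(Tw)^\top R\,(Tw')$, where $w,w'$ are fixed and $R$ is a bounded matrix that depends on $T$. If $R$ were a scalar, this would be one sketched inner product. We will show that treating it as a scalar costs only $d/(ms^3)$ in mean square. Summing over the $s$ blocks gives the second term of $\sigma^2$.

The following deterministic facts are used throughout.

**Lemma 1.** *Let $Y$ and $B\succeq Y^\top Y$ be real matrices, and let $G_B=(B-z)^{-1}$.*

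1. *The norms of $G_B$, $YG_B$ and $YG_BY^\top$ are at most $2/\eta$.*
2. *Let $\hat G=(B-Y^\top Y-z)^{-1}$ and $R=I-YG_BY^\top$. Then $R=(I+Y\hat GY^\top)^{-1}$, $YG_B=RY\hat G$, and $G_B=\hat G-\hat GY^\top RY\hat G$.*
3. *For any real matrix $M$, the number $\rho=(1+\operatorname{tr}MG_BM^\top)^{-1}$ satisfies $|\rho|\le1/\eta$ and $\operatorname{Im}\rho\cdot\operatorname{Im}z\le0$.*

**Lemma 2** (Removing a block). *There is a deterministic $K\lesssim1$ with the following property. For each $j$ there is a function $F_j$ of the blocks other than $T_j$ such that, for every value of those blocks and every integer $q\ge2$,*
$$\mathbb E_{T_j}|F-F_j|^q\le q!\,(K/s)^q\,s\sigma^2.$$

The proofs are in Appendix B. Because Lemma 2 holds for every value of the other blocks, it gives a Bernstein inequality with no exceptional event.

**Theorem 6** (Fluctuation). *We have $\|F-\mathbb EF\|_{L^2}\lesssim\sigma$, and $\|F-\mathbb EF\|_{L^p}\lesssim\sigma\sqrt p+p/s$ for all $p\ge2$.*

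*Proof.* Reveal the blocks in order. The $j$th martingale difference is
$$D_j=\mathbb E\big[(F-F_j)-\mathbb E_{T_j}(F-F_j)\mid T_1,\dots,T_j\big].$$
By Jensen's inequality, its $q$th absolute moment given the past is at most $q!(2K/s)^qs\sigma^2$. Taking $q=2$ and summing over $j$ gives the first claim.

For real $|t|\le s/(4K)$, summing the exponential series gives
$$\mathbb E[e^{t\operatorname{Re}D_j}\mid T_1,\dots,T_{j-1}]\le1+8K^2\sigma^2t^2/s.$$
Hence $\mathbb Ee^{t\operatorname{Re}(F-\mathbb EF)}\le e^{8K^2\sigma^2t^2}$ in this range, and likewise for the imaginary part. Chernoff's bound gives $\mathbb P(|F-\mathbb EF|>CK(\sigma\sqrt x+x/s))\le4e^{-x}$ for all $x>0$. Integrating proves the second claim. ∎

## 4 Bias of the resolvent

For a Gaussian sketch, rotation invariance makes $\mathbb EG$ a multiple of the identity. The stack has no such symmetry. Informally, the feedback between column $k$ and the resolvent is governed by the average leverage score of the $s$ rows that this column occupies. The average has nearly the same mean for every $k$, and its variance is $O(\sigma^2)$. Differences between columns therefore appear only at second order.

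The common mean is close to
$$\hat\omega=\frac{\operatorname{tr}QG}{m}=\frac{d+z\operatorname{tr}G}{m}.$$
Define $\Phi(z)=I+(z-1+\hat\omega)G$. The following is proved in Appendix C.

**Theorem 7** (Bias). *For non-real $z$ with $|z|\le1/2$, we have $|\mathbb E\,v^\top\Phi(z)v'|\lesssim\sigma^2$.*

**Returning to the inverse.** Our bounds blow up near the real axis, and every contour around the origin crosses that axis. We cancel the blow-up with a weight that vanishes at the two crossings, as in Newman's proof of the prime number theorem [10].

**Theorem 8.** *Let $\mathcal E$ be any event on which $Q\succeq I/2$. Let $\Psi=(1-d/m)Q^{-1}-I$ on $\mathcal E$, and $\Psi=0$ elsewhere. For all $p\ge2$,*
$$\|v^\top\Psi v'\|_{L^2}\le C\sigma,\qquad\|v^\top\Psi v'\|_{L^p}\le C\Big(\sigma\sqrt p+\frac ps\Big),\qquad\|\mathbb E\Psi\|\le C\big(\sigma^2+\mathbb P(\mathcal E^c)\big).$$

*Proof.* Let $\phi(z)=v^\top\Phi(z)v'$, and take non-real $z$ with $|z|=1/4$. Apply Theorem 6 to the $d\le m$ diagonal entries of $G$. This shows that $\hat\omega$ obeys the same fluctuation bounds as $F$. Since $|\hat\omega|,|F|\lesssim1$, so does $\phi(z)$. By Theorem 7 and $\sigma^2\le2$,
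$$\|\phi(z)\|_{L^2}\lesssim\sigma,\qquad\|\phi(z)\|_{L^p}\lesssim\sigma\sqrt p+p/s,\qquad|\mathbb E[\phi(z);\mathcal E]|\lesssim\sigma^2+\mathbb P(\mathcal E^c).$$
The last bound also uses $|\phi(z)|\lesssim1$.

Choose an absolute integer $k$ such that the three hidden factors are at most $C\eta^{-k}$. On $\mathcal E$, the function $\phi$ is analytic in $|z|<1/2$, and $\phi(0)=-v^\top\Psi v'$. The mean value property of $(1-16z^2)^k\phi(z)$ gives
$$\phi(0)=\frac1{2\pi}\int_0^{2\pi}(1-e^{2i\theta})^k\,\phi(e^{i\theta}/4)\,d\theta.$$
The weight has modulus $(8\eta)^k$. Multiply by $\mathbf 1_{\mathcal E}$, and use Minkowski's inequality for the first two claims and Fubini's theorem for the third. ∎

**Example 1** (*Proof of Theorem 3*). The bound on $\mathbb P(\mathcal E^c)$ follows from Lemma 5 in Appendix D. Let $U_A$ be an orthonormal basis for the column space of $A$. We apply Theorem 8 to $U=[U_A,\ r/\|r\|]$. Replacing $d$ by $d+1$ at most doubles $\sigma^2$.

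On $\mathcal E$, write $A(\hat x-x^*)=\|r\|U_A\theta$. Then $\mathrm{err}(a)=v^\top\theta$ for a fixed unit vector $v\in\mathbb R^d$, which we extend by a zero. Let $e=e_{d+1}$. The normal equations read
$$Q\begin{pmatrix}-\theta\\1\end{pmatrix}=te,$$
where $t=\|S(A\hat x-b)\|^2/\|r\|^2\le2$. Put $t'=t/(1-(d+1)/m)$, so that $0\le t'\le4$. Solving gives $v^\top\theta=-t'\,v^\top\Psi e$ and $1=t'(1+e^\top\Psi e)$. Hence, on $\mathcal E$,
$$|\mathrm{err}(a)|\le4|v^\top\Psi e|,\qquad\mathrm{err}(a)=-v^\top\Psi e+t'(e^\top\Psi e)(v^\top\Psi e).$$
The first relation gives part 2. The second gives part 3 by Cauchy–Schwarz. For part 1, use the first relation and Markov's inequality with $p=\max(2,\log(1/\delta))$, noting that $\sigma\sqrt p\le\sqrt{p/m}+p/s$. ∎

## A Regarding the optimality of Theorem 3

Let $A_d$ be the last column of $A$, and let $\Pi$ project onto the orthogonal complement of the first $d-1$ columns of $SA$. When $SA$ has rank $d$,
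$$\hat x_d=\frac{\langle SA_d,\Pi Sb\rangle}{\|\Pi SA_d\|^2}.\tag{2}$$

### A.1 Proof of Theorem 4

Write $\varepsilon'=\varepsilon/\sqrt d$ and $p=\log(1/\delta)$.

*Part 1.* We follow the random-instance argument of [13], keeping track of $\delta$. Give $A$ and $b$ independent standard Gaussian entries. Let $P$ project onto the row space of $S$. With probability at least $1/2$ we have $\|PA_1\|^2\le2m$. With probability $1-o(1)$ as $n\to\infty$, we have $\|A^\dagger\|\le2/\sqrt n$ and $\|b\|\le2\sqrt n$.

If $SA$ has rank $d$, then $\hat x_1=\langle f,b\rangle$, where $f$ depends only on $S$ and $A$. It satisfies $Pf=f$ and $\langle f,A_1\rangle=1$, so $\|f\|\ge1/\|PA_1\|$. Condition on $S$ and $A$ satisfying the bounds above. Then $\hat x_1-x_1^*$ is a centered Gaussian with standard deviation at least $1/\sqrt{2m}-2/\sqrt n\ge1/(2\sqrt m)$. When $\|b\|\le2\sqrt n$, the guarantee requires an error of at most $4\varepsilon'$. Therefore
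$$\delta\ge\tfrac12\,\mathbb P\big(|N(0,1)|>8\varepsilon'\sqrt m\big)-o(1),$$
which gives $m\ge cp/\varepsilon'^2$.

*Part 2.* We reduce to a pigeonhole argument of the kind used in [9]. Let $W$ be the span of $e_1,\dots,e_{d-1}$, and $W'$ the span of $e_d,\dots,e_{2d-2}$. Let $\Pi$ and $\Pi'$ project onto $(SW)^\perp$ and $(SW')^\perp$. Put $t=\lceil1/\varepsilon'\rceil$, and choose $2mt$ indices greater than $2d$.

For each ordered pair $i\ne i'$ of these indices, consider two instances. In both, $b=e_{i'}$ and $A_d=e_i$. The other columns of $A$ are the coordinate basis of $W$ in one instance and of $W'$ in the other. There are at most $32m^2/\varepsilon'^2$ instances. By a union bound, some outcome of $S$ satisfies the embedding condition and satisfies (1) for the last coordinate in all of them. Fix this outcome. The chosen columns are nonzero, and (2), used in both orders, gives
$$|\langle S_i,\bar\Pi S_{i'}\rangle|\le\varepsilon'\|S_i\|\|S_{i'}\|,\qquad\bar\Pi=(\Pi+\Pi')/2.$$

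For $x\in W$ and $x'\in W'$, the embedding condition gives $\|Sx+Sx'\|^2\le3\|Sx-Sx'\|^2$. Unit vectors in $SW$ and $SW'$ thus have inner product at most $1/2$. The sum of the projections onto these two spaces then has norm at most $3/2$, so $\bar\Pi\succeq I/4$.

Normalize the chosen columns. Each has an entry of magnitude at least $s^{-1/2}$. Some $t$ of them have such an entry in the same row and with the same sign. Their sum $y$ satisfies
$$\frac{t^2}{4s}\le\frac{\|y\|^2}4\le\langle y,\bar\Pi y\rangle\le t+t^2\varepsilon'\le2t^2\varepsilon'.$$
Hence $s\ge1/(8\varepsilon')$.

*Part 3.* Take $A_d=e_1$ and $b=e_2$. Let the other columns of $A$ be normalized indicators of disjoint sets of $N$ further coordinates. As $N\to\infty$, their sketches converge in law to independent $N(0,I/m)$ vectors, independent of $S_1$ and $S_2$. The guarantee forces $m\ge d$, so (2) is almost surely continuous at the limit. In the limit, $\Pi$ is rotation invariant.

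Write $S_2=\varrho S_1+S_\perp$ with $\varrho=\langle S_1,S_2\rangle$. A reflection that fixes $S_1$ and negates $S_\perp$ shows that the limit of $\hat x_d-\varrho$ is symmetric given $S_1,S_2$. Thus $\delta\ge\frac12\mathbb P(|\varrho|>\varepsilon')=\mathbb P(\varrho>\varepsilon')$.

Now $s\varrho$ is a sum of $s$ independent symmetric terms in $\{0,\pm1\}$, each nonzero with probability $1/\ell$. Let $t=\lfloor\varepsilon's\rfloor+1\le s$, and split the terms into $t$ groups of size at least $s/(2t)$. Given that a group has a nonzero term, its sum is at least $1$ with probability at least $1/4$. Hence
$$\delta\ge\left(\tfrac1{16}\min\{1,\,s^2/(tm)\}\right)^t.$$
The assumption on $\delta$ excludes $t=1$. So $\varepsilon's\ge t/2$, and $s^2/(tm)\ge t/(4Lp)$. It follows that $p/t\le\log(16\max\{1,4Lp/t\})$, which bounds $p/t$ in terms of $L$. Therefore $s\ge t/(2\varepsilon')\ge c_Lp/\varepsilon'$. ∎

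### A.2 Proof of Theorem 5

The hypotheses make $m$ large and give $\mathbb P(\mathcal E^c)\le m^{-3}$. Let $f$ be the normalized indicator of the coordinates $d+1,\dots,d+m$. Take
$$A=\big[e_1,\dots,e_{d-1},(e_d+f)/\sqrt2\big],\qquad b=(e_d-f)/\sqrt2,$$
and let $a$ select the last coefficient. Then $x^*=0$ and $\mathrm{err}(a)=\hat x_d$. Put $\tau=\operatorname{tr}\Pi/m\in[\frac12,1]$ and
$$\zeta=\|\Pi S_d\|^2-\tau,\qquad\nu=\|\Pi Sf\|^2-\tau,\qquad w=\langle S_d,\Pi Sf\rangle.$$
By (2), $\hat x_d=(\zeta-\nu)/D$, where $D=\|\Pi(S_d+Sf)\|^2=2\tau+\zeta+\nu+2w$. On $\mathcal E$ we have $1\le D\le16$. The lower bound comes from the embedding condition, and the upper bound from $\|S_d-Sf\|\le2$.

Given $\Pi$, the variables $\zeta$ and $\nu$ are independent and centered. Since $\mathbb ES_kS_k^\top=I/m$,
$$\mathbb Ew^2\le\frac1m,\qquad\mathbb E[\nu^2\mid\Pi]=\frac{\mathbb E[\zeta^2\mid\Pi]}m+\frac{2(m-1)\tau}{m^2}\in\Big[\frac1{2m},\frac3m\Big].$$
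We claim that
$$\mathbb E\zeta^2\ge\frac{d-1}{128\,ms^2}\qquad\text{if }8s^2\le m.\tag{3}$$

For $k<d$, define $\Pi_k$ like $\Pi$ but without column $k$. Then $\Pi=\Pi_k-\psi\psi^\top$, where $\psi$ is $\Pi_kS_k$ normalized, or zero if that vector vanishes. The law of $S$ is invariant under sign changes of rows and under a transitive group of row permutations. So $\mathbb E\Pi$ is a scalar matrix, and $\mathbb E\Pi_k=\kappa I$ with $\kappa\ge1/2$. By Jensen's inequality,
$$\varphi_k:=\mathbb E[\zeta\mid S_d,S_k]=\mathbb E\Big[\frac{\|\psi\|^2}m-\langle S_d,\psi\rangle^2\Bigm|S_d,S_k\Big]\le\frac1m-\frac{\langle S_d,S_k\rangle^2}4.$$
The supports of $S_d$ and $S_k$ share exactly one row with probability at least $s^2/(2m)$. In that case $\varphi_k\le-1/(8s^2)$. Given $S_d$, the $\varphi_k$ are independent and centered. Bessel's inequality gives $\mathbb E\zeta^2\ge\sum_k\mathbb E\varphi_k^2$, which proves (3).

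If $8s^2>m$ or $d=1$, then $\sigma^2\le C/m$. So $\mathbb E(\zeta-\nu)^2\ge c\sigma^2$ in all cases. By Lemma 4(a), $\zeta-\nu$ has a bounded fourth moment. Restricting to $\mathcal E$ thus changes its first two moments by $O(m^{-3/2})$. Since $D\le16$, the first claim follows.

For the bias, write
$$\hat x_d=\frac{\zeta-\nu}{2\tau}-\frac{(\zeta-\nu)(\zeta+\nu+2w)}{2\tau D}.$$
The first term has mean zero. The second numerator is at least $\zeta^2/2-2\nu^2-3w^2$, and $1\le2\tau D\le32$ on $\mathcal E$. Thus
$$\mathbb E[\hat x_d;\mathcal E]\le-\mathbb E\zeta^2/64+9/m+O(m^{-3/2}).$$
By (3), this is at most $-c\sigma^2$ when $s\le c\sqrt d$. ∎

## B Fluctuation proofs

### B.1 Proof of Lemma 1

Write $Y=\Omega B^{1/2}$ with $\|\Omega\|\le1$. Part 1 follows because $\max(1,\lambda)/|\lambda-z|\le2/\eta$ for $\lambda\ge0$. Part 2 follows by multiplying out and using $\hat G-G_B=G_BY^\top Y\hat G=\hat GY^\top YG_B$.

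For part 3, the number $t=\operatorname{tr}MG_BM^\top$ is a nonnegative combination of terms $1/(\lambda-z)$ with $\lambda\ge0$. So $\operatorname{Im}t$ and $\operatorname{Im}(zt)$ are zero or have the sign of $\operatorname{Im}z$. The first fact gives the sign of $\operatorname{Im}\rho$. The second gives $|1+t|\ge|\operatorname{Im}(z+zt)|\ge\eta$. ∎

### B.2 Proof of Lemma 2

Fix the blocks other than $T=T_j$. Apply Lemma 1 with $B=Q$ and $Y=s^{-1/2}TU$. Then $\hat G$ is fixed and $\|R\|\lesssim1$. Define
$$N=U\hat GU^\top,\qquad w=U\hat Gv,\qquad w'=U\hat Gv',\qquad\rho=(1+\operatorname{tr}N/m)^{-1}.$$
We have $\|N\|_F^2\lesssim d$, $R^{-1}=I+TNT^\top/s$, and
$$F=v^\top\hat Gv'-s^{-1}(Tw)^\top R\,Tw'.$$

We approximate $RTw'$ by the sketch of a fixed vector. Let $\tilde w=U(\hat G^{-1}+\rho/s)^{-1}v'$. By Lemma 1(3), $|\rho|\le1/\eta$ and $|\operatorname{Im}(z-\rho/s)|\ge\eta$, so $\|\tilde w\|\le1/\eta$. By construction, $\tilde w+(\rho/s)N\tilde w=w'$. Set
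$$f=\frac1s\Big(TN(T^\top T-I)\tilde w-\frac{\operatorname{tr}N}\ell\,T\tilde w\Big).$$
Then $R^{-1}T\tilde w=\rho^{-1}Tw'+f$, and so $RTw'=\rho T\tilde w-\rho Rf$. Lemma 4(c) gives $\mathbb E_T\|f\|^2\lesssim d/(s^2\ell)$.

Take $F_j=v^\top\hat Gv'-(\rho/s)w^\top\tilde w$, and let $\Lambda=s(F_j-F)$. Then
$$\Lambda=(Tw)^\top RTw'-\rho\,w^\top\tilde w=\rho\,w^\top(T^\top T-I)\tilde w-\rho\,(Tw)^\top Rf.$$
Let $\Gamma=\big|\|Tw\|^2-\|w\|^2\big|+\big|\|Tw'\|^2-\|w'\|^2\big|$. The first expression for $\Lambda$ gives $|\Lambda|\le K_0(1+\Gamma)$ for a deterministic $K_0$ with $1\le K_0\lesssim1$. The second expression and Lemma 4(a) give
$$\mathbb E_T[|\Lambda|^2;\Gamma\le1]\lesssim\frac1\ell+\frac d{s^2\ell}=s\sigma^2.$$
Finally,
$$\mathbb E_T|\Lambda|^q\le(2K_0)^{q-2}\,\mathbb E_T[|\Lambda|^2;\Gamma\le1]+(2K_0)^q\,\mathbb E_T\Gamma^q.$$
Lemma 4(a), with $x'=\bar x$, gives $\mathbb E_T\Gamma^q\le(8/\eta^2)^qq!/\ell$. Since $1/\ell\le s\sigma^2$, the lemma follows. ∎

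## C Bias proofs

Fix $k\in[n]$, and let $u=u_k$ be the $k$th row of $U$, written as a column. We have $\|u_k\|\le1$, $\sum_ku_ku_k^\top=I$ and $\sum_k\|u_k\|^2=d$. Define
$$Y=X-S_ku^\top,\qquad y=Y^\top S_k,\qquad G_0=(Y^\top Y+uu^\top-z)^{-1}.$$
The matrices $Y$ and $G_0$ are independent of $S_k$. Let $\mathbb E_k$ denote expectation over $S_k$ alone. Introduce the scalars
$$\alpha=v^\top G_0u,\quad\gamma=v^\top G_0y,\quad\mu=u^\top G_0u,\quad\beta=u^\top G_0y,\quad\omega=y^\top G_0y,$$
$$\omega_0=\mathbb E_k\omega,\qquad\zeta=\omega-\omega_0,\qquad V=\mathbb E_k(|\beta|^2+|\zeta|^2).$$
By Lemma 1, all of them are $\lesssim1$ in modulus, and $|\mu|\lesssim\|u\|^2$. We show their dependence on $k$ only when summing over it.

### C.1 Removing a column

Since $\|S_k\|=1$, we have $Q-z=G_0^{-1}+WJW^\top$, where $W=[u,y]$ and $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The resolvent identity gives $G_0W=GWM$, with
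$$M=I+JW^\top G_0W=\begin{pmatrix}1+\beta&\omega\\\mu&1+\beta\end{pmatrix},\qquad M^{-1}=I-JW^\top GW.$$
Because $y=X^\top S_k-u$, Lemma 1 gives $\|GW\|\lesssim1$ and $\|W^\top GW\|\lesssim1$. Thus $\Delta=\det M=(1+\beta)^2-\mu\omega$ satisfies $|\Delta^{-1}|\lesssim1$ for every outcome of $S$. Inverting $M$ gives
$$v^\top Gu=\frac{(1+\beta)\alpha-\mu\gamma}\Delta,\qquad v^\top Gy=\frac{(1+\beta)\gamma-\omega\alpha}\Delta.\tag{4}$$
Since $1+\beta-\mu\omega_0=\Delta-\beta-\beta^2+\mu\zeta$, it follows that
$$v^\top(Gy+\omega_0Gu)=\gamma+\frac{\alpha(\omega_0\beta-\zeta)}\Delta-\frac{\beta\gamma}\Delta-\frac{\gamma(\beta^2-\mu\zeta)}\Delta.\tag{5}$$

We also have $\omega_0=\operatorname{tr}(YG_0Y^\top)/m=(d+z\operatorname{tr}G_0-\mu)/m$. The difference $G_0-G=GWJW^\top G_0$ has rank at most two and norm $\lesssim1$. Hence
$$|\omega_0-\hat\omega|\lesssim1/m.\tag{6}$$

### C.2 Moment bounds

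**Lemma 3.** *Let $|z|\le1/2$, and let $\alpha'=v^\top G_0^2u$ be the derivative of $\alpha$ in $z$. Then:*

1. $\sum_k\mathbb E(|\alpha_k|^2+|\alpha_k'|^2)\lesssim1$.
2. $\|\beta\gamma\|_{L^2}\lesssim\sigma\|u\|/\sqrt d$.
3. $\|V\|_{L^2}\lesssim\sigma^2$.

*Proof.* Since $\mathbb ES_kS_k^\top=I/m$, Lemma 1 gives $\mathbb E_k|\gamma|^2\lesssim1/m$ and $\mathbb E_k|\beta|^2\lesssim\|u\|^2/m$.

*Part 1.* By (4), $|\alpha|\lesssim|v^\top Gu|+|\beta|+\|u\|^2|\gamma|$. Therefore
$$\sum_k\mathbb E|\alpha_k|^2\lesssim\mathbb E\|Gv\|^2+d/m\lesssim1.$$
This holds for every non-real $z$ in the unit disc. Cauchy's formula on the circle of radius $\eta/2$ about $z$, with Minkowski's inequality, gives the same bound for $\alpha'$.

For the other two parts we also remove a block. The $j$th block of $Y$ is $Y_j=s^{-1/2}T_jU^\circ$, where $U^\circ$ is $U$ with row $k$ set to zero. Apply Lemma 1 to $Y_j$ and $B=Y^\top Y+uu^\top$. This gives a matrix $\hat G_j$, independent of $T_j$, and a matrix $R_j=I-Y_jG_0Y_j^\top$ of norm $\lesssim1$.

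*Part 2.* We have $Y_jG_0v=s^{-1/2}R_jT_jU^\circ\hat G_jv$. Lemma 4(a) then gives $\mathbb E\|Y_jG_0v\|^4\lesssim s^{-2}$. Given $Y$, the variable $\gamma=S_k^\top YG_0v$ is a sum of $s$ independent symmetric terms. Hence
$$\mathbb E|\gamma|^4\le\frac{3\,\mathbb E\|YG_0v\|^4}{m^2}+\frac1{s^2\ell}\sum_j\mathbb E\|Y_jG_0v\|^4\lesssim\frac1{m^2}+\frac1{ms^2}\le\frac{\sigma^2}d.$$
Replacing $v$ by $u$ gives $\mathbb E|\beta|^4\lesssim\|u\|^4\sigma^2/d$. Now use Cauchy–Schwarz.

*Part 3.* Let $H=YG_0Y^\top$, so that $\omega=S_k^\top HS_k$ and $\|H\|_F^2\lesssim d$. If $S_k$ occupies the rows $h_1,\dots,h_s$ with signs $\xi_1,\dots,\xi_s$, then
$$\omega=\frac1s\sum_jH_{h_jh_j}+\frac1s\sum_{i\ne j}\xi_i\xi_jH_{h_ih_j}.$$
The two sums are uncorrelated given $Y$, and the $j$th diagonal block of $H$ is $I-R_j$. So for any scalars $\rho_j$ determined by $Y$,
$$\mathbb E_k|\zeta|^2\le\frac1{s^2\ell}\sum_j\|R_j-\rho_jI\|_F^2+\frac{2\|H\|_F^2}{m^2}.$$
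Take $N_j=U^\circ\hat G_jU^{\circ\top}$ and $\rho_j=(1+\operatorname{tr}N_j/m)^{-1}$. Then $|\rho_j|\le1/\eta$ and
$$R_j-\rho_jI=-\frac{\rho_j}sR_j\Big(T_jN_jT_j^\top-\frac{\operatorname{tr}N_j}\ell I\Big).$$
By Lemma 4(b), the $L^2$ norm of $\|R_j-\rho_jI\|_F^2$ is $\lesssim d/s^2$. Therefore $\|V\|_{L^2}\lesssim1/m+d/(ms^2)+d/m^2\le2\sigma^2$. ∎

### C.3 Proof of Theorem 7

Since $X^\top S_k=y_k+u_k$, we have $Q=I+\sum_ky_ku_k^\top$. Together with $GQ=I+zG$, this gives
$$v^\top\Phi(z)v'=\sum_k(u_k^\top v')\;v^\top(Gy_k+\hat\omega Gu_k).\tag{7}$$
By (6) and Cauchy–Schwarz, replacing $\hat\omega$ in each term by the corresponding $\omega_0$ changes the sum by $\lesssim1/m$. It remains to average the four terms of (5).

Let $\vartheta=\mathbb E_k\Delta^{-1}$, so that $|\vartheta|\lesssim1$. Use tildes for quantities computed from an independent copy of $S_k$. Then
$$|\Delta^{-1}-\tilde\Delta^{-1}|\lesssim|\beta|+|\tilde\beta|+|\zeta|+|\tilde\zeta|,$$
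and so $\mathbb E_k|\Delta^{-1}-\vartheta|^2\lesssim V$.

- The first term has mean zero.
- In the second term, $\omega_0\beta-\zeta$ is centered under $\mathbb E_k$. We may therefore replace $\Delta^{-1}$ by $\Delta^{-1}-\vartheta$. The mean has modulus $\lesssim\mathbb E|\alpha|V\lesssim\sigma^2\|\alpha\|_{L^2}$.
- In the third term, replacing $\Delta^{-1}$ by $\vartheta$ changes the mean by $\lesssim\|\beta\gamma\|_{L^2}(\mathbb EV)^{1/2}\lesssim\sigma^2\|u\|/\sqrt d$. What remains is $\vartheta$ times
$$\mathbb E_k\beta\gamma=\frac{v^\top G_0Y^\top YG_0u}m=\frac{(1-\mu)\alpha+z\alpha'}m.$$
- In the fourth term, pair $S_k$ with $-S_k$. This negates $\beta$ and $\gamma$, fixes $\zeta$, and changes $\Delta$ by $-4\beta$. The average of the pair has modulus $\lesssim|\beta\gamma|(|\beta|+|\zeta|)$, whose mean is $\lesssim\sigma^2\|u\|/\sqrt d$.

Since $1/m\le\sigma^2$, the mean of (5) has modulus
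$$\lesssim\sigma^2\Big(\|\alpha_k\|_{L^2}+\|\alpha_k'\|_{L^2}+\|u_k\|/\sqrt d\Big).$$
By Lemma 3(1), the squares of these brackets have sum $\lesssim1$. Also $\sum_k(u_k^\top v')^2=1$. Cauchy–Schwarz in (7) completes the proof. ∎

## D Results concerning a single CountSketch

We use hypercontractivity [12, Theorem 9.21]. It states that a polynomial $g$ of degree $k$ in independent signs satisfies $\|g\|_{L^q}\le(q-1)^{k/2}\|g\|_{L^2}$ for $q\ge2$. By Minkowski's inequality, the same holds with coefficients in a Hilbert space. Part (a) below is a weak form of the moment bound in [7].

**Lemma 4.** *Let $T$ be an $\ell\times n$ CountSketch. Let $x,x'\in\mathbb C^n$ be unit vectors, let $N\in\mathbb C^{n\times n}$, and put $t=\operatorname{tr}N/\ell$. Then:*

*(a) $\mathbb E|x^\top(T^\top T-I)x'|^q\le4^qq!/\ell$ for every integer $q\ge2$.*

*(b) $\mathbb E\|TNT^\top-tI\|_F^4\le C\|N\|_F^4$.*

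*(c) $\mathbb E\|TN(T^\top T-I)x-tTx\|^2\le C\|N\|_F^2/\ell$.*

*Proof.* For $k\ne l$, let $\chi_{kl}$ be the indicator of $h_k=h_l$. It has mean $1/\ell$.

(a) Given the rows $h$, the variable is a quadratic in the signs. Its second moment is at most $2Z$, where $Z=\sum_{k\ne l}\chi_{kl}|x_k|^2|x'_l|^2\le1$. So its conditional $q$th absolute moment is at most $(\sqrt2q)^qZ\le4^qq!\,Z$. Finally, $\mathbb EZ\le1/\ell$.

(b) The matrix equals
$$\sum_kN_{kk}(e_{h_k}e_{h_k}^\top-I/\ell)+\sum_{k\ne l}\xi_k\xi_lN_{kl}\,e_{h_k}e_{h_l}^\top.$$
The first sum has independent centered terms, so inserting independent signs costs at most a factor of two in $L^4$. Given $h$, both sums are then polynomials of degree at most two in the signs. Their mean squared Frobenius norms are at most $2\|N\|_F^2$. Hypercontractivity gives the claim.

(c) Expand
$$TN(T^\top T-I)x=\sum_i\sum_{k\ne l}\xi_i\xi_k\xi_l\,\chi_{kl}N_{ik}x_l\,e_{h_i},$$
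and split the terms into three groups.

The terms with $i=k$, after subtracting $tTx$, sum to
$$\sum_l\xi_lx_le_{h_l}\Big(\sum_{k\ne l}\chi_{kl}N_{kk}-t\Big).$$
For fixed $l$ the indicators are independent. So the bracket has mean $-N_{ll}/\ell$ and variance at most $\sum_{k\ne l}|N_{kk}|^2/\ell$. This group has second moment at most $\|N\|_F^2/\ell$.

The terms with $i=l$ sum to $\sum_k\xi_ke_{h_k}\sum_{l\ne k}\chi_{kl}N_{lk}x_l$. By Cauchy–Schwarz in the inner sum, the second moment is at most $\|N\|_F^2/\ell$.

When $i,k,l$ are distinct, each monomial in the signs arises from six ordered triples. This group has second moment at most $6\|N\|_F^2/\ell$. ∎

**Lemma 5.** *Let $S$ be an $(m,s)$-stack, let $U$ be an $n\times d$ matrix with orthonormal columns, and let $x$ be a real unit vector. Then*
$$\mathbb P(U^\top S^\top SU\not\succeq I/2)\le d\,e^{-c\min(m/d,\,s)},\qquad\mathbb P(\|Sx\|^2>2)\le e^{-cs}.$$

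*Proof.* We use the matrix Bernstein inequality [16, Theorem 1.4]. If $Z_j$ are independent, centered, symmetric $d\times d$ matrices with $Z_j\preceq LI$, then
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_jZ_j\Big)\ge t\Big)\le d\exp\left(-\frac{t^2/2}{\|\sum_j\mathbb EZ_j^2\|+Lt/3}\right).$$
Take $Z_j=(I-U^\top T_j^\top T_jU)/s$, so that $Z_j\preceq I/s$. Averaging over the signs and then the rows gives
$$\mathbb EZ_j^2=\frac1{s^2\ell}\Big((d+1)I-2\sum_k\|u_k\|^2u_ku_k^\top\Big)\preceq\frac{d+1}{sm}I.$$
The first claim follows with $t=1/2$.

For the second, Lemma 4(a) gives $\mathbb Ee^{t(\|T_jx\|^2-1)}\le e^{32t^2}$ for $0\le t\le1/8$. Chernoff's bound with $t=1/64$ gives $\mathbb P(\|Sx\|^2>2)\le e^{-s/128}$. ∎
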